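# Continuous optimal states for parabolic control problems with two-sided pointwise state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-quadratic parabolic control problems with $L^2$-controls, no control constraints, and two-sided state constraints with merely continuous bounds are studied in arbitrary space dimension. We assume a Slater condition and a thickness condition on the control region that covers distributed and Neumann boundary control. The optimal state is shown to be continuous, and the classical Karush-Kuhn-Tucker system is derived. For control in the whole domain, the states on the central path of the Lavrentiev regularized problem converge uniformly as the regularization and barrier parameters tend to zero independently. The rate is algebraic for Hölder continuous bounds. Examples show that continuity does not follow from integrability of the optimal control, and that it can fail without thickness.

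**Keywords** Parabolic optimal control, pointwise state constraints, continuity of the optimal state, Lavrentiev regularization, central path.

**AMS-Subjclass** 49K20, 49N60, 90C51

## 1. Introduction

In this paper, we prove that continuous two-sided state bounds lead to continuous optimal states in parabolic control problems of any space dimension $N$, although the controls are only square integrable. We need a Slater condition and a thickness condition on the control region.

The classical Karush-Kuhn-Tucker (KKT) theory of Casas [4] and Raymond and Zidani [18] works with continuous states. It requires controls in $L^r$, with $r>N/2+1$ for distributed control and $r>N+1$ for boundary control. For $L^2$-controls, this leaves only distributed control with $N=1$.

Prüfert and Tröltzsch [17] point out this restriction for a problem with continuous bounds $y_a\le y\le y_b$. They avoid it by the Lavrentiev regularization of [14], which puts $y+\varepsilon u$ in place of $y$ in the constraints. They show that the central path converges in the maximum norm for fixed $\varepsilon$, with constants depending on $\varepsilon$. For convergence in $L^2$ as $\varepsilon\downarrow0$, and for boundary control, we mention Neitzel and Tröltzsch [15].

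Another remedy is to impose control bounds, as Casas, Mateos, and Rösch [5] do for $N=2,3$. Schiela [19] obtains multipliers for discontinuous states under a density condition. Closest to our work are Christof and Vexler [7]. They derive a stationarity system and improved regularity for distributed control in any dimension, without a Slater point, if the bound is compatible with the differential operator. For elliptic problems with $N\le3$ and regular bounds, see [6].

We require neither smoothness of the bounds nor compatibility with the operator. Under the two conditions named above, we obtain the following results.

- The optimal state is continuous, with a modulus controlled by that of the bounds, and the classical KKT system holds (Theorem 5.3).
- Continuity and the KKT system extend to local solutions of semilinear problems under a linearized Slater condition (Corollary 5.4).
- For control in the whole domain, the states on the central path of [17] converge uniformly to the unregularized optimal state as $(\varepsilon,\mu)\to(0,0)$, where $\mu$ is the barrier parameter (Theorem 6.1).

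For the problem of [17], our conditions reduce to strict feasibility of the initial value. To our knowledge, continuity under these assumptions is new for every $N\ge2$. It cannot be deduced from the $L^r$-theory, since the optimal control may lie in none of the required spaces (Example 1).

The main difficulty is the presence of two bounds. Where the multiplier has one sign, one can follow the continuity principle of Evans and Vasilesco [10], as is done for the biharmonic obstacle problem in [2]. To have one sign locally, however, the two active sets must be apart, and this is normally inferred from continuity. The biharmonic two-obstacle problem is treated in [3, 16] for $N\le3$, where an embedding supplies the continuity.

We prove the separation directly. A Lavrentiev type constraint is used to push a given state away from both bounds at once. This yields a scale-invariant smallness estimate for the multipliers, which excludes close pairs of opposite contact points. The construction is related to the Lewy-Stampacchia inequality [11] and to the link between obstacle problems and state constraints in [8].

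Section 2 contains the assumptions, and Section 3 provides estimates for the state equation. In Section 4, we construct comparison controls by mixed constraints. Continuity is proved in Section 5, the central path is treated in Section 6, and Section 7 gives two examples.

## 2. Problem setting

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded Lipschitz domain with boundary $\Gamma$. Set $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The control acts through a finite Borel measure $\rho\ne0$ on $\bar\Omega$ with support $E$. We write $\nu=\rho\otimes dt$ and $E_T=E\times[0,T]$.

Problem (P) is to minimize

$$J(u)=\frac12\|y(T)-y_d\|_{L^2(\Omega)}^2+\frac\kappa2\|u\|_{L^2(\nu)}^2 \tag{1}$$

over $u\in L^2(\nu)$, subject to

$$y_t-\nabla\cdot(A\nabla y)+c_0y=u\rho,\qquad \partial_ny+\alpha y=0,\qquad y(0)=0, \tag{2}$$

and to

$$y_a\le y\le y_b\quad\text{a.e. in }Q. \tag{3}$$

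Equation (2) is meant in the weak sense, with right-hand side $\varphi\mapsto\int u\varphi\,d\rho$. Thus any part of $\rho$ on $\Gamma$ acts in the boundary condition. We assume the following.

**(A1)** $A\in L^\infty(\Omega;\mathbb R^{N\times N})$ is symmetric and uniformly elliptic. Moreover, $c_0\in L^\infty(Q)$, $\alpha\in L^\infty(\Sigma)$, $y_d\in L^\infty(\Omega)$, $y_a,y_b\in C(\bar Q)$, and $\kappa>0$.

**(A2)** (Thickness) There are $\gamma\in(0,2]$ and $c,C>0$ with

$$c\,r^{N-2+\gamma}\le\rho(B_r(x))\le C\,r^{N-2+\gamma}\qquad\text{for }x\in E,\ 0<r\le1 .$$

**(A3)** (Slater condition) There are $\hat u\in L^\infty(\nu)$ and $c_Q>0$ such that the state $\hat y$ of $\hat u$ satisfies $y_a+c_Q\le\hat y\le y_b-c_Q$ on $\bar Q$.

Lebesgue measure on $\Omega$ or on a Lipschitz subdomain satisfies (A2) with $\gamma=2$. Surface measure on $\Gamma$ satisfies it with $\gamma=1$.

By the upper bound in (A2), the trace map $H^1(\Omega)\to L^2(\rho)$ is continuous [13, Section 1.4]. Hence (2) has a unique solution $y=Gu$ in the usual space $W(0,T)$. Problem (P) has a unique solution $\bar u$, with state $\bar y$. We set $Su=(Gu)(T)$.

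**Notations.** For $z=(x,t)$ and $\zeta=(\xi,\tau)$, we use the parabolic distance $|z-\zeta|=\max\{|x-\xi|,|t-\tau|^{1/2}\}$ and the cylinders $Q_r(z)=\{\zeta\in\bar Q:|z-\zeta|<r\}$. Then $\nu(Q_r(z))\le Cr^{N+\gamma}$. We define

$$\omega(r)=r+\sup_{|z-z'|\le r}\big(|y_a(z)-y_a(z')|+|y_b(z)-y_b(z')|\big).$$

The letters $s,\eta$ always denote positive numbers with

$$s\le\omega(s)\le\eta\le1/2 .$$

Constants $c,C$ and exponents $k,k_i\ge1$ depend only on the data. A *power of $s$* is a number $s^k$. Since $s\le1/2$, constants can be absorbed into such powers.

## 3. Some estimates for the state equation

**3.1. The Green function.** We extend $c_0$ and $\alpha$ by zero to negative times. Let $g(z,\zeta)$ be the Green function on the time interval $[-3,T]$, with $g=0$ for $t\le\tau$. Then $Gu(z)=\int g(z,\zeta)u(\zeta)\,d\nu(\zeta)$.

**Lemma 3.1.** *For $t>\tau$, it holds that*

$$c\,(t-\tau)^{-N/2}e^{-C|x-\xi|^2/(t-\tau)}\le g(z,\zeta)\le C\,(t-\tau)^{-N/2}e^{-c|x-\xi|^2/(t-\tau)}. \tag{4}$$

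*In particular, $g(z,\zeta)\le C|z-\zeta|^{-N}$. There is $0<\sigma<\min\{1,\gamma\}$ such that*

$$|g(z,\zeta)-g(z',\zeta)|\le C|z-z'|^\sigma|z-\zeta|^{-N-\sigma}\quad\text{if }|z-z'|\le|z-\zeta|/4. \tag{5}$$

*Proof.* Let $g_0$ be the Green function for $c_0=\alpha=0$. For $g_0$, both estimates are known consequences of the parabolic Harnack inequality, which holds up to the boundary for the Neumann problem in a Lipschitz domain [9, 20].

In general, Duhamel's formula reads

$$g(z,\zeta)=g_0(z,\zeta)-\int g_0(z,\cdot)\,g(\cdot,\zeta)\,d\mathfrak m,\qquad \mathfrak m=c_0\,dx\,dt+\alpha\,dS\,dt .$$

Let $\Phi$ be the Gaussian majorant of $g_0$. The measure $dx+dS$ gives mass at most $Cr^{N-1}$ to balls of radius $r$. Completing the square therefore yields

$$\int\Phi(z,\cdot)\Phi(\cdot,\zeta)\,d|\mathfrak m|\le C\Phi(z,\zeta)\int_\tau^t\Big(\frac{t-\tau}{(t-t')(t'-\tau)}\Big)^{1/2}dt'\le C(t-\tau)^{1/2}\Phi(z,\zeta).$$

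For small $t-\tau$, the Neumann series converges and gives $|g-g_0|\le C(t-\tau)^{1/2}\Phi$. This proves the upper bound for short times, and the lower bound for short times and $|x-\xi|^2\le t-\tau$. Since $g\ge0$ by the maximum principle, the reproducing formula and the usual chaining give (4).

To obtain (5), put $R=|z-\zeta|$. We may assume $|z-z'|\le R/8$. On the part of Duhamel's integral within distance $R/2$ of $\zeta$, we use (5) for $g_0$ and $\int g(\cdot,\zeta)\,d|\mathfrak m|\le C$. On the rest, we use $g\le CR^{-N}$ and $\int|g_0(z,\cdot)-g_0(z',\cdot)|\,d|\mathfrak m|\le C|z-z'|^\sigma$. □

Summing over dyadic annuli, we obtain

$$\int_{Q_r(z)}g(z,\cdot)\,d\nu\le Cr^\gamma,\qquad (G1_{Q_r(z_0)})(z)\le Cr^\gamma\Big(1+\frac{|z-z_0|}r\Big)^{-N}, \tag{6}$$

$$|Gv(z)-Gv(z')|\le C\|v\|_\infty|z-z'|^\sigma. \tag{7}$$

For a finite measure $\lambda$ on $\bar Q$, let $G^*\lambda(\zeta)=\int g(z,\zeta)\,d\lambda(z)$. Then $\|G^*\lambda\|_{L^1(\nu)}\le C\|\lambda\|$, and

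$$\int v\,G^*\lambda\,d\nu=\int Gv\,d\lambda\qquad\text{for }v\in L^\infty(\nu). \tag{8}$$

By (4), we also have $\|S^*\varphi\|_\infty\le C\|\varphi\|_\infty$.

**3.2. Comparison functions.** A *trajectory with control* $v\in L^\infty(\nu)$ is a solution $\psi\in W(0,T)\cap C(\bar Q)$ of (2) with $u=v$ and an arbitrary initial value.

**Lemma 3.2.** *Let $\psi$ be a trajectory with control $v$. If $\psi(0)\le0$ and $\psi\le0$ holds $\nu$-a.e. on $\{v>0\}$, then $\psi\le0$ on $\bar Q$.*

*Proof.* Test the equation with $\psi_+$. The right-hand side $\int v\psi_+\,d\rho$ is non-positive, so Gronwall's lemma gives $\psi_+=0$. □

We fix a point $\zeta_*$ with time $-1$ and set $h=g(\cdot,\zeta_*)$. This is a $\sigma$-Hölder continuous trajectory with zero control, and $c\le h\le C$.

**Lemma 3.3.** *For $z_0\in E_T$ and $0<r\le1$, there is a trajectory $\phi_r$ with control $0\le f_r\le C_0r^{-\gamma}$ such that $\phi_r\ge1$ on $Q_r(z_0)$ and*

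$$0\le\phi_r(z)\le C_0\Big(1+\frac{|z-z_0|}r\Big)^{-N},\qquad|\phi_r(z)-\phi_r(z_0)|\le C_0\Big(\frac{|z-z_0|}r\Big)^\sigma .$$

*Proof.* Take $\phi_r=Cr^{-\gamma}\int_{t_0-3r^2}^{t_0-2r^2}\int_{B_r(x_0)}g(\cdot,\zeta)\,d\rho\,d\tau$ and apply (A2), (4), and (5). □

Next, we enclose the bounds by trajectories. The series in the proof follows Bishop's construction of peak functions [1].

**Lemma 3.4.** *There is $k_1$ such that, for all $s,\eta$ and $z_0\in E_T$, there are trajectories $\psi_a,\psi_b$ with controls $|v_a|,|v_b|\le s^{-k_1}$ and*

$$\begin{aligned}\psi_a&\le y_a-2\eta,&\psi_b&\ge y_b+2\eta&&\text{on }\bar Q,\\ \psi_a&\ge y_a-5\eta,&\psi_b&\le y_b+5\eta&&\text{on }Q_{s^{k_1}}(z_0).\end{aligned}$$

*Proof.* Write $\delta=|z-z_0|$, $r_j=2^{-j}$, and $\chi_j=h/h(z_0)-\phi_{r_j}/\phi_{r_j}(z_0)$. By Lemma 3.3, $|\chi_j(z)|\le C\min\{1,(\delta/r_j)^\sigma\}$. Moreover, $\chi_j(z)\ge c$ if $r_j\le c_1\delta$, where $c_1$ is a small constant with $c_1\operatorname{diam}Q\le1$. For $0<\beta\le\sigma/2$, it follows that

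$$\sum_{j\ge0}r_j^\beta\chi_j(z)\ge c\sum_{r_j\le c_1\delta}r_j^\beta-C\delta^\sigma\sum_{r_j>c_1\delta}r_j^{\beta-\sigma}\ge\Big(\frac{c}{1-2^{-\beta}}-C\Big)\delta^\beta,$$

with constants independent of $\beta$. We fix $\beta$ so small that the last bracket is at least 1.

Let $R\le1$. The terms with $r_j<R$ contribute at most $CR^\beta$ in modulus. Hence the trajectory $\psi=\sum_{r_j\ge R}r_j^\beta\chi_j+CR^\beta h$ satisfies

$$\delta^\beta\le\psi(z)\le C(R+\delta)^\beta,$$

and its control is bounded by $CR^{-\gamma}$. Now define

$$\psi_b=(y_b(z_0)+3\eta)\,h/h(z_0)+C_1s^{-\beta}\psi .$$

We have $y_b(z)\le y_b(z_0)+\eta+C(\delta/s)^\beta$ and $|h(z)/h(z_0)-1|\le C\delta^\beta$. Thus $\psi_b\ge y_b+2\eta$ for large $C_1$. For $R\le s$, we have $\psi_b\le y_b+4\eta+C(R/s)^\beta$ on $Q_R(z_0)$. It remains to take for $R$ a power of $s$ with $C(R/s)^\beta\le s$, and then to choose $k_1$ large. The construction of $\psi_a$ is symmetric. □

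## 4. Mixed control-state constraints as a tool

By (7) and causality, $G$ has small $L^\infty$-norm on short time intervals. Consequently, an equation $v=F(z,Gv)$ has a unique solution in $L^\infty(\nu)$ if $F(\cdot,0)$ is bounded and $F$ is uniformly Lipschitz in its second argument. In particular, $G+\varepsilon$ is invertible in $L^\infty(\nu)$ for $\varepsilon>0$.

**4.1. Approximation by bounded controls.**

**Lemma 4.1.** *Let $y_a\le w\le y_b$ hold $\nu$-a.e., let $0<\varepsilon\le s^{k_1+1}$, and set $u=(G+\varepsilon)^{-1}w$. Then $y_a-5\eta\le Gu\le y_b+5\eta$ at all points with distance less than $s^{k_1}$ from $E_T$.*

*Proof.* Let $z_0\in E_T$ and take $\psi_b$ from Lemma 3.4. On $\{u>v_b\}$, we have $Gu=w-\varepsilon u\le y_b+s\le\psi_b$. Since $\psi_b(0)\ge0$, Lemma 3.2 gives $Gu\le\psi_b$ on $\bar Q$. In the same way, $Gu\ge\psi_a$. □

**Remark 4.2.** For Lebesgue measure on $\Omega$, (A3) is equivalent to $y_a<y_b$ on $\bar Q$ together with $y_a(\cdot,0)<0<y_b(\cdot,0)$. Indeed, choose a continuous $w$ strictly between the bounds with $w(\cdot,0)=0$. The proofs of Lemmas 3.4 and 4.1 apply with both bounds replaced by $w$. They show that $G(G+\varepsilon)^{-1}w\to w$ uniformly.

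**Lemma 4.3.** *Every feasible control of (P) is a limit in $L^2(\nu)$ of bounded feasible controls.*

*Proof.* We test (2) with $e^{-Lt}y$ for large $L$. This shows that $(Gv,v)>0$ for $v\neq0$ in the inner product of $L^2(e^{-Lt}\nu)$. In that space, $G$ therefore has dense range, and $R_\varepsilon=(G+\varepsilon)^{-1}G$ has norm at most one. From $R_\varepsilon Gv-Gv=-\varepsilon R_\varepsilon v$ we conclude that $R_\varepsilon\to I$ strongly.

Let $u$ be feasible. Comparing $Gu$ with smooth approximations of the bounds, we see that its trace satisfies $y_a\le Gu\le y_b$ $\nu$-a.e. Hence $u_\varepsilon=R_\varepsilon u$ is bounded, and Lemma 4.1 applies to it with $\eta=\omega(s)$. At distance at least $s^{k_1}$ from $E_T$, we have

$$|Gu_\varepsilon-Gu|\le Cs^{-k_1N}\|u_\varepsilon-u\|_{L^1(\nu)}\to0 .$$

As $s$ is arbitrary, the maximal violation of (3) by $Gu_\varepsilon$ tends to zero. Thus $(1-\theta_\varepsilon)u_\varepsilon+\theta_\varepsilon\hat u$ is feasible for suitable $\theta_\varepsilon\to0$. □

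**4.2. Pushing a state away from both bounds.** Adding a non-negative trajectory $\phi$ to a state gains room at the lower bound and loses the same amount at the upper one. The following nonlinear construction gains room at both.

**Lemma 4.4.** *Take $\psi_a,\psi_b$ from Lemma 3.4. Let $u\in L^\infty(\nu)$ and $y=Gu$ satisfy $y_a-\eta\le y\le y_b+\eta$. Let $\phi$ be a trajectory with control $f\ge0$ and $0\le\phi\le c_Q/2$. Then there is $u'\in L^\infty(\nu)$ such that $y'=Gu'$ satisfies*

$$\psi_a+\phi\le y'\le\psi_b-\phi,\qquad|y'-y|\le\phi\qquad\text{on }\bar Q, \tag{9}$$

*and, $\nu$-a.e.,*

$$\begin{aligned}u'&\le v_a+f,&\phi&\ge\eta/4,&y&\le y_a+c_Q&&\text{on }\{u'>u\},\\ u'&\ge v_b-f,&\phi&\ge\eta/4,&y&\ge y_b-c_Q&&\text{on }\{u'<u\}.\end{aligned} \tag{10}$$

*Proof.* The trajectories $\Psi_a=\psi_a+\phi$ and $\Psi_b=\psi_b-\phi$ have the controls $V_a=v_a+f$ and $V_b=v_b-f$. By (A3), $\Psi_b-\Psi_a\ge4\eta$ and $\Psi_a(0)\le0\le\Psi_b(0)$. Choose $\varepsilon>0$ with

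$$\varepsilon\,(\|V_a\|_\infty+\|V_b\|_\infty+\|u\|_\infty)\le\eta/2 .$$

We let $u'$ be pointwise as close to $u$ as the mixed constraints $\Psi_a+\varepsilon V_a\le y'+\varepsilon u'\le\Psi_b+\varepsilon V_b$ permit:

$$u'=\operatorname{proj}_{[V_a+(\Psi_a-y')/\varepsilon,\ V_b+(\Psi_b-y')/\varepsilon]}(u),\qquad y'=Gu'.$$

The interval is non-empty, and the equation has a bounded solution by the observation at the beginning of this section.

On $\{u'>V_b\}$, we have $y'<\Psi_b$. Lemma 3.2 gives $y'\le\Psi_b$ on $\bar Q$, and likewise $y'\ge\Psi_a$.

On $\{u'>u\}$, the lower constraint is active, so $y'=\Psi_a+\varepsilon(V_a-u')$. On this set we therefore have $u'\le V_a$ and

$$y'\le\Psi_a+\varepsilon(V_a-u)\le y_a+\phi-\tfrac32\eta\le y+\phi-\tfrac12\eta . \tag{11}$$

The control $u'-u-f$ of $y'-y-\phi$ can be positive only on this set. Hence Lemma 3.2 gives $y'-y\le\phi$ on $\bar Q$. By symmetry, $y'\ge y-\phi$, which completes (9).

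Inserting $y'\ge y-\phi$ in (11), we find $\phi\ge\eta/4$ and $y\le y_a+2\phi\le y_a+c_Q$ on $\{u'>u\}$. The second line of (10) is symmetric. □

## 5. Continuity of the optimal state

We first derive estimates for approximate solutions of the optimality system. Let $u\in L^\infty(\nu)$, $y=Gu$, and $n\in[1,\infty]$. Let $\lambda_a,\lambda_b$ be non-negative measures on $\bar Q$, and set

$$\Lambda=\lambda_a+\lambda_b,\qquad P=G^*(\lambda_a-\lambda_b).$$

We consider the following conditions.

**(E1)** $\Lambda(\bar Q)\le1/s$ and $y_a-\eta\le y\le y_b+\eta$ on $\bar Q$. Moreover, $y\le y_a+\eta$ on $\operatorname{supp}\lambda_a$ and $y\ge y_b-\eta$ on $\operatorname{supp}\lambda_b$.

**(E2)** $u=\operatorname{proj}_{[-n,n]}(P+q)$ holds $\nu$-a.e., with $|q|\le1/s$.

Condition (E2) implies the weaker condition

**(E2′)** $\nu$-a.e., we have $P\le u+1/s$ on $\{y\le y_a+c_Q,\ u<n\}$ and $P\ge u-1/s$ on $\{y\ge y_b-c_Q,\ u>-n\}$.

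No constant below depends on $n$ or on $\|u\|_\infty$.

**5.1. Smallness of the multipliers.**

**Lemma 5.1.** *There are $\eta_0>0$ and $k_2$ with the following property. If (E1) and (E2′) hold with $\eta\le\eta_0$, then*

$$H(z_0,r):=r^\gamma\int(r+|z-z_0|)^{-N}\,d\Lambda(z)\le C\eta$$

*for all $z_0\in E_T$ and all $0<r\le s^{k_2}$ with $nr^\gamma\ge\eta$.*

*Proof.* Let $K\ge12$ be a constant, to be fixed below. Until then, only constants written $C_K$ depend on $K$. Put $M=s^{-k_1}$ and $K'=C_0K+1$, and require $2C_0K\eta_0\le c_Q$. We take $\phi=K\eta\phi_r$ and $f=K\eta f_r$ from Lemma 3.3, so that $\phi\le c_Q/2$.

There is a power $r_0\le1/M$ of $s$, depending on $K$, such that for $r\le r_0$

$$M\le\eta r^{-\gamma}\qquad\text{and}\qquad\phi\le6\eta\ \text{ outside }Q_{1/M}(z_0).$$

Let $r\le r_0$ and $nr^\gamma\ge K'\eta$. Then $M+f\le K'\eta r^{-\gamma}\le n$. Let $u'$ be given by Lemma 4.4.

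*Step 1: the cost of the change.* On $\{u'>u\}$, (10) gives $u<u'\le M+f\le n$ and $y\le y_a+c_Q$. By (E2′),

$$P(u'-u)\le(u+M)(u'-u)\le\tfrac14(u'+M)_+^2\le C_K\eta^2r^{-2\gamma}.$$

The same bound holds on $\{u'<u\}$. Both sets lie in $\{\phi\ge\eta/4\}\subset Q_{C_Kr}(z_0)$. With (8), we obtain

$$\int(y'-y)\,d\lambda_a+\int(y-y')\,d\lambda_b=\int P(u'-u)\,d\nu\le C_K\eta^2r^{N-\gamma}. \tag{12}$$

*Step 2: the gain.* On $\operatorname{supp}\lambda_a\cap Q_{1/M}(z_0)$, (9), (E1), and Lemma 3.4 give

$$y'-y\ge\psi_a+\phi-y_a-\eta\ge\phi-6\eta .$$

In addition, $y'-y\ge-\phi$ everywhere. Thus $y'-y\ge-\min\{\phi,6\eta\}$ on all of $\operatorname{supp}\lambda_a$, and $y'-y\ge K\eta/2$ on its intersection with $Q_r(z_0)$. The same holds for $y-y'$ on $\operatorname{supp}\lambda_b$. Hence (12) implies

$$\tfrac12K\eta\,\Lambda(Q_r(z_0))\le C_K\eta^2r^{N-\gamma}+\int\min\{\phi,6\eta\}\,d\Lambda . \tag{13}$$

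With $\vartheta=\gamma/(2N)\in(0,1]$, we have

$$\min\{\phi,6\eta\}\le(6\eta)^\vartheta\phi^{1-\vartheta}\le CK^{1-\vartheta}\eta\Big(1+\frac{|z-z_0|}r\Big)^{-N+\gamma/2}.$$

Define $m(r)=r^{\gamma-N}\Lambda(Q_r(z_0))$ for $r\le2\operatorname{diam}Q+1$, and $m(r)=0$ for larger $r$. Splitting the integral in (13) into dyadic annuli gives

$$m(r)\le C_K\eta+CK^{-\vartheta}\sum_{j\ge0}2^{-j\gamma/2}m(2^jr). \tag{14}$$

*Step 3: absorption.* For $r\ge r_0$, (E1) gives $m(r)\le Br^{\gamma/4}$ with $B=Cs^{-1}r_0^{-N}$. Take any $r_*>0$ with $nr_*^\gamma\ge K'\eta$, and set

$$X=\sup_{r\ge r_*}\frac{m(r)}{\eta+Br^{\gamma/4}}<\infty .$$

By (14), $X\le\max\{1,\,C_K+CK^{-\vartheta}X\}$. We now fix $K$ such that $CK^{-\vartheta}\le1/2$, and obtain $X\le C$. For $r\le1$ with $nr^\gamma\ge K'\eta$, it follows that

$$H(z_0,r)\le C\sum_{j\ge0}2^{-j\gamma}m(2^jr)\le C(\eta+Br^{\gamma/4}).$$

Since $H(z_0,r)\le L^NH(z_0,Lr)$ for $L\ge1$, this bound extends to small $r$ with $nr^\gamma\ge\eta$. Finally, we choose $k_2$ so large that $Br^{\gamma/4}\le s$ for $r\le s^{k_2}$. □

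**5.2. Separation of the active sets.** Lemma 5.1 bounds the contribution of each dyadic scale to the state. For general continuous bounds, these estimates cannot be summed over all scales. We use the signs of the multipliers instead.

**Lemma 5.2.** *After decreasing $\eta_0$, there is $k_3$ such that (E1) and (E2) with $\eta\le\eta_0$ imply*

$$|y(z)-y(z')|\le C\eta\qquad\text{for }|z-z'|\le s^{k_3}.$$

*Proof.* From (E2), we have

$$|u|\le n,\qquad-G^*\lambda_b-1/s\le u\le G^*\lambda_a+1/s . \tag{15}$$

In particular, $\|u\|_{L^1(\nu)}\le C/s$. Let $r_1$ be a power of $s$ with $2r_1\le s^{k_2}$ and $r_1^\gamma\le s^2$.

*Step 1: the far field.* We claim that

$$\int_{Q_r(z)}|u|\,d\nu\le C\eta r^N\qquad\text{for }z\in\bar Q,\ r\le r_1 . \tag{16}$$

This is clear if $nr^\gamma<\eta$ or if $Q_r(z)$ does not meet $E_T$. Otherwise, $Q_r(z)\subset Q_{2r}(z_0)$ for some $z_0\in E_T$. By (6) and (8),

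$$\int_{Q_{2r}(z_0)}G^*\Lambda\,d\nu\le Cr^NH(z_0,2r),$$

and (16) follows from (15) and Lemma 5.1.

Define $Y(z,r)=\int_{\bar Q\setminus Q_r(z)}g(z,\cdot)\,u\,d\nu$. Let $|z-z'|\le2r$ and $8r\le r_1$. We use (4) inside $Q_{8r}(z)$, and (5) outside. With (16) on dyadic annuli, this gives

$$|Y(z,r)-Y(z',r)|\le C\eta\sum_{j\ge0}2^{-j\sigma}+Cr^\sigma r_1^{-N-\sigma}/s .$$

Hence there is a power $r_2\le r_1/8$ of $s$ with

$$|Y(z,r)-Y(z',r)|\le C\eta\qquad\text{for }|z-z'|\le2r,\ r\le r_2 . \tag{17}$$

*Step 2: the near field.* For $r\le r_2$, we have

$$\begin{aligned}y(z)&\ge Y(z,r)-C\eta&&\text{if }Q_{2r}(z)\cap\operatorname{supp}\lambda_b=\emptyset,\\ y(z)&\le Y(z,r)+C\eta&&\text{if }Q_{2r}(z)\cap\operatorname{supp}\lambda_a=\emptyset .\end{aligned} \tag{18}$$

Indeed, in the first case every $\zeta\in Q_r(z)\cap E_T$ has distance at least $r$ from $\operatorname{supp}\lambda_b$. Thus $G^*\lambda_b(\zeta)\le Cr^{-\gamma}H(\zeta,r)$. We get $u\ge-C\eta r^{-\gamma}$ on $Q_r(z)$, from (15) and Lemma 5.1 if $nr^\gamma\ge\eta$, and from $|u|\le n$ otherwise. Now (6) yields the claim. The second case is symmetric.

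*Step 3: the supports are apart.* By (E1), the two supports are disjoint compact sets. Suppose that their distance is $2r\le2r_2$, and that it is attained at $z_a\in\operatorname{supp}\lambda_a$ and $z_b\in\operatorname{supp}\lambda_b$. By minimality, the first line of (18) applies at $z_a$, and the second applies at $z_b$. With (17), we find

$$y_b(z_b)-\eta\le y(z_b)\le Y(z_b,r)+C\eta\le Y(z_a,r)+C\eta\le y(z_a)+C\eta\le y_a(z_b)+C\eta .$$

The last inequality uses $\omega(2r)\le\omega(s)\le\eta$. For small $\eta_0$, this contradicts $y_b-y_a\ge2c_Q$. So the distance of the supports exceeds $2r_2$.

*Step 4: conclusion.* Let $z$ have distance $2r\in(0,2r_2]$ from $\operatorname{supp}\lambda_a$, and let $z_a$ be a nearest point. The second line of (18) applies at $z$. By Step 3, the first applies at $z_a$. Hence $y(z)\le y(z_a)+C\eta\le y_a(z)+C\eta$. Together with (E1), this shows that $|y-y_a|\le C\eta$ within distance $2r_2$ of $\operatorname{supp}\lambda_a$. Likewise, $|y-y_b|\le C\eta$ within distance $2r_2$ of $\operatorname{supp}\lambda_b$.

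Now let $|z-z'|\le r_2$. If one of the two points is within distance $r_2$ of a support, the assertion follows from these bounds. Otherwise, both lines of (18) apply at both points with $r=r_2/2$, and it follows from (17). □

**5.3. The optimality system.** We can now prove the main result.

**Theorem 5.3.** *Let (A1)–(A3) hold, with $N\ge1$ arbitrary. Then the optimal state of (P) belongs to $C(\bar Q)$, and*

$$|\bar y(z)-\bar y(z')|\le C\,\omega\big(|z-z'|^{1/k_3}\big). \tag{19}$$

*In particular, $\bar y$ is Hölder continuous if $y_a$ and $y_b$ are. There are finite non-negative measures $\lambda_a,\lambda_b$ on $\bar Q$ such that*

$$\begin{gathered}p=S^*(\bar y(T)-y_d)+G^*(\lambda_b-\lambda_a),\qquad p+\kappa\bar u=0\quad\nu\text{-a.e.},\\ \operatorname{supp}\lambda_a\subset\{\bar y=y_a\},\qquad\operatorname{supp}\lambda_b\subset\{\bar y=y_b\}.\end{gathered} \tag{20}$$

Here, $p$ is the usual solution of the adjoint equation with measure data.

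*Proof.* For integers $n\ge\max\{1,\|\hat u\|_\infty\}$, we add the constraint $|u|\le n$ to (P). Let $u_n$ be the solution and $y_n$ its state. Lemma 4.3 gives $J(u_n)\to J(\bar u)$, so $u_n\to\bar u$ in $L^2(\nu)$ by strong convexity.

The operator $G$ maps $L^\infty(\nu)$ to $C(\bar Q)$, and $\hat u$ is a Slater point. The convex multiplier rule [12, Section 8.3] provides non-negative measures $\lambda_a^n,\lambda_b^n$, supported in the active sets of $y_n$, such that $u_n$ minimizes the Lagrange function on $\{|u|\le n\}$. This means

$$u_n=\operatorname{proj}_{[-n,n]}(-p_n/\kappa),\qquad p_n=S^*(y_n(T)-y_d)+G^*(\lambda_b^n-\lambda_a^n).$$

Comparing with $\hat u$ gives $c_Q(\lambda^n_a+\lambda_b^n)(\bar Q)\le J(\hat u)$. The state constraints give $\|S^*(y_n(T)-y_d)\|_\infty\le C$.

Hence (E1) and (E2) hold for the measures $\lambda^n_a/\kappa$, $\lambda^n_b/\kappa$, for $\eta=\omega(s)$, and for all $s\le s_0$, where $s_0$ does not depend on $n$. By Lemma 5.2 and the uniform boundedness of $y_n$, all $y_n$ satisfy (19). Therefore $y_n\to\bar y$ uniformly, and (19) follows.

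Along a subsequence, the measures converge weakly-* to limits $\lambda_a,\lambda_b$. Uniform convergence of the states gives $\int(\bar y-y_a)\,d\lambda_a=\int(y_b-\bar y)\,d\lambda_b=0$. By (8), $p_n\to p$ weakly in $L^1(\nu)$. So the $p_n$ are equi-integrable, and

$$\|p_n+\kappa u_n\|_{L^1(\nu)}=\int(|p_n|-\kappa n)_+\,d\nu\to0 .$$

This proves (20). □

Since $c_0$ and $\alpha$ are only assumed to be bounded, the theorem applies to linearizations of the semilinear equation

$$y_t-\nabla\cdot(A\nabla y)+d(y)=u\rho,\qquad\partial_ny+b(y)=0,\qquad y(0)=0, \tag{21}$$

where $d,b\in C^1(\mathbb R)$. Given a feasible pair $(\bar y,\bar u)$, let $\ell(v)$ be the solution for the control $v$ when $d$ and $b$ are replaced by their first-order Taylor polynomials at $\bar y$.

**Corollary 5.4.** *Assume (A1) and (A2). Let $(\bar y,\bar u)$ be a local solution, in the sense of $L^2(\nu)$, of (1), (21), (3). Suppose that $y_a<\ell(\hat u)<y_b$ on $\bar Q$ for some $\hat u\in L^\infty(\nu)$. Then $\bar y\in C(\bar Q)$, and (20) holds with $c_0=d'(\bar y)$ and $\alpha=b'(\bar y)$.*

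*Proof.* Feasible states are uniformly bounded, so we may assume that $d'$ and $b'$ are bounded and uniformly continuous. We have $\ell(v)=\ell(0)+Gv$ and $\ell(\bar u)=\bar y$. The function $\ell(0)$ is continuous by (7), applied to volume and surface measure.

Let $\ell(v)$ satisfy (3) with a positive margin. Then $e=\ell(v)-\bar y$ is bounded. Let $y_\theta$ solve (21) with the control $\bar u+\theta(v-\bar u)$. The remainder $y_\theta-\bar y-\theta e$ solves a linear equation with uniformly bounded coefficients. Its sources are $d(\bar y)+\theta d'(\bar y)e-d(\bar y+\theta e)$ and the corresponding expression in $b$. These are $o(\theta)$ in $L^\infty$, and hence so is the remainder.

Thus $y_\theta$ is feasible for small $\theta>0$, and local optimality gives

$$(\bar y(T)-y_d,\,S(v-\bar u))_{L^2(\Omega)}+\kappa(\bar u,\,v-\bar u)_{L^2(\nu)}\ge0 .$$

By convex combination with $\hat u$, this extends to all $v$ for which $\ell(v)$ satisfies (3). So $\bar u$ solves (P) with bounds and target shifted by $\ell(0)$, and Theorem 5.3 applies. □

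## 6. Uniform convergence of the central path

In this section, $\rho$ is Lebesgue measure on $\Omega$, so that $\gamma=2$ and $E_T=\bar Q$. For $\varepsilon,\mu>0$, let $u_{\varepsilon,\mu}$ minimize

$$J(u)-\mu\iint_Q\big(\ln(w-y_a)+\ln(y_b-w)\big)\,dx\,dt,\qquad w=Gu+\varepsilon u .$$

For $\mu=0$, let it minimize $J$ subject to $y_a\le w\le y_b$. By [17, Theorems 4.4 and 5.6], the minimizer exists and is unique, and there are non-negative $\lambda_a,\lambda_b\in L^\infty(Q)$ with

$$\kappa u+S^*(y(T)-y_d)=(G^*+\varepsilon)(\lambda_a-\lambda_b),\qquad\lambda_a(w-y_a)=\lambda_b(y_b-w)=\mu . \tag{22}$$

The arguments there use only that $S$, $(G+\varepsilon)^{-1}$, and their adjoints are bounded in $L^2$ and $L^\infty$. They therefore apply under (A1).

**Theorem 6.1.** *Let the control be distributed in $\Omega$. Assume (A1), $y_a<y_b$ on $\bar Q$, and $y_a(\cdot,0)<0<y_b(\cdot,0)$. Then*

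$$e_{\varepsilon,\mu}:=\|u_{\varepsilon,\mu}-\bar u\|_{L^2(Q)}+\|y_{\varepsilon,\mu}-\bar y\|_{C(\bar Q)}+\|w_{\varepsilon,\mu}-\bar y\|_{L^\infty(Q)}$$

*tends to zero as $\varepsilon+\mu\to0$ with $\varepsilon>0$, $\mu\ge0$. If $y_a,y_b$ are Hölder continuous, there is $\theta>0$ such that $e_{\varepsilon,\mu}\le C(\varepsilon+\mu)^\theta$ for small $\varepsilon+\mu$.*

*Proof.* Condition (A3) holds by Remark 4.2. We drop the indices $\varepsilon,\mu$. Let $s\le s_0$, $\eta=\omega(s)$, and $\varepsilon+\mu\le s^k$, where $s_0$ is sufficiently small and $k$ is sufficiently large.

*Step 1: global bounds.* The function $\hat w=\hat y+\varepsilon\hat u$ has distance at least $c_Q/2$ from both bounds. By convexity and (22),

$$J(\hat u)-J(u)\ge\iint_Q(\lambda_a-\lambda_b)(\hat w-w)\ge\frac{c_Q}2\|\lambda_a+\lambda_b\|_{L^1}-2\mu|Q| .$$

Hence $\|u\|_{L^2}+\|\lambda_a+\lambda_b\|_{L^1}\le C$. Lemma 4.1 gives

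$$y_a-5\eta\le y\le y_b+5\eta . \tag{23}$$

Define $\lambda_a'=\kappa^{-1}\lambda_a1_{\{w\le y_a+\eta\}}$, $\lambda_b'=\kappa^{-1}\lambda_b1_{\{w\ge y_b-\eta\}}$, and $\lambda'=\lambda_a'-\lambda_b'$. The omitted parts of $\lambda_a,\lambda_b$ are at most $\mu/\eta\le1$. Therefore

$$u=P+\varepsilon\lambda'+q,\qquad P=G^*\lambda',\qquad|q|\le C .$$

*Step 2: the regularization term is small.* On $\{\lambda'>0\}$, (23) yields

$$\varepsilon P+\varepsilon^2\lambda'=w-y-\varepsilon q\le7\eta . \tag{24}$$

Let $h^*$ be the analogue of $h$ for the adjoint equation, scaled such that $1\le h^*\le C$. We apply Lemma 3.2 backward in time to $\varepsilon P-7\eta h^*$ and obtain $\varepsilon P\le C\eta$. By symmetry, $\varepsilon|P|\le C\eta$. Now (24) and its counterpart on $\{\lambda'<0\}$ give

$$\varepsilon^2|\lambda'|\le C\eta,\qquad|w-y|=\varepsilon|u|\le C\eta . \tag{25}$$

*Step 3: oscillation of the state.* By (23) and (25), the triple $(u,\lambda_a',\lambda_b')$ satisfies (E1) with $C\eta$ in place of $\eta$. Where $y\le y_a+c_Q$, we have $\lambda_b'=0$ and thus $P\le u+C$. With the symmetric statement, this is (E2′) for $n=\infty$. Lemma 5.1 yields

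$$\iint_{Q_r(z)}|\lambda'|\le C\eta r^{N-2}\qquad\text{for }r\le s^{k_2}.$$

To estimate $G|\lambda'|(z)$, we use (25) on $Q_{\sqrt\varepsilon}(z)$, the last estimate on dyadic annuli up to radius $s^{k_2}$, and the $L^1$-bound beyond. This gives

$$\varepsilon G|\lambda'|\le C\eta+C\varepsilon\eta\sum_{j\ge0}(2^j\sqrt\varepsilon)^{-2}+C\varepsilon s^{-k_2N}\le C\eta .$$

So the state of $\tilde u=P+q$ differs from $y$ by at most $C\eta$. The triple $(\tilde u,\lambda_a',\lambda_b')$ satisfies (E1) with $C\eta$, and (E2) with $n=\infty$. By Lemma 5.2,

$$|y(z)-y(z')|\le C\omega(s)\qquad\text{for }|z-z'|\le s^{k_3}. \tag{26}$$

*Step 4: error of the control.* By Step 1 and (25), $\varepsilon^2\|\lambda_a-\lambda_b\|_{L^2}^2\le C\eta$. Hence (22) gives

$$J'(u)(\bar u-u)=\iint_Q(\lambda_a-\lambda_b)(\bar y-w+\varepsilon\bar u)\ge-2\mu|Q|-C\sqrt\eta .$$

By (23), the control $u+(5\eta/c_Q)(\hat u-u)$ is feasible for (P). Thus $J'(\bar u)(u-\bar u)\ge-C\eta$. Adding the two inequalities, we obtain

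$$\|u-\bar u\|_{L^2}\le C\omega(s)^{1/4}. \tag{27}$$

*Step 5: conclusion.* We use (25) and (27) with $s_1=(\varepsilon+\mu)^{1/k}$. We use (19) and (26) with any $s\in[s_1,s_0]$. Averaging $y-\bar y$ over cylinders of radius $s^{k_3}$ gives

$$e_{\varepsilon,\mu}\le C\omega(s)+Cs^{-k_3(N+2)/2}\,\omega(s_1)^{1/4}.$$

Letting first $s_1$ and then $s$ tend to zero proves convergence. If $\omega(r)\le Cr^a$ with $0<a\le1$, we take $s=s_1^{a/(4k_3(N+2))}$ and obtain an algebraic rate. □

**Remark 6.2.** Theorem 6.1 concerns the path itself. It does not bound the number of Newton steps uniformly in $\varepsilon$. We do not claim that the exponents $1/k_3$ and $\theta$ are optimal.

## 7. Examples

We take $A=I$, $c_0=\alpha=0$, and $\kappa=1$, and construct the data from a prescribed multiplier.

Let $\lambda\ge0$ be a finite measure with compact support $F\subset Q$. Set $u=G^*\lambda$ and $y=Gu$. The function $y$, defined pointwise by the integral, is non-negative and lower semicontinuous. Suppose that $y$ is bounded and that $y|_F$ is continuous. Then $\|u\|^2_{L^2(\nu)}=\int y\,d\lambda<\infty$.

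By the insertion theorem for semicontinuous functions, $y$ has a continuous minorant that equals $y$ on $F$. Subtracting $\operatorname{dist}(\cdot,F)$ from it defines $y_a$, and $y_a(\cdot,0)<0$. We set $y_d=y(T)$. Condition (A3) holds with a large constant control $\hat u$ and a sufficiently large constant $y_b\ge\sup y$.

By Fubini's theorem,

$$J'(u)(v-u)=\int(Gv-y_a)\,d\lambda .$$

Hence $u$ is optimal, provided that $Gv\ge y_a$ holds $\lambda$-a.e. for all feasible $v$. This is true if $\lambda$ is absolutely continuous, or if it consists of atoms outside $E_T$.

**Example 1.** *The optimal control need not belong to $L^r(Q)$ for any $r>N/2+1$.*

Let $N\ge2$, let $\rho$ be Lebesgue measure on $\Omega$, and fix $z_0\in Q$. With $R_j=2^{-j}$ and large $j_0$, take

$$\lambda=\sum_{j\ge j_0}\lambda_j,\qquad\lambda_j=j^{-3}R_j^{-4}\,1_{Q_{R_j}(z_0)}\,dx\,dt .$$

By (4), the functions $u_j=G^*\lambda_j$ satisfy

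$$u_j(z)\le Cj^{-3}R_j^{-2}\big(1+|z-z_0|/R_j\big)^{-N}.$$

Now (6) gives $Gu_j\le Cj^{-3}\sum_{0\le i\le j+C}2^{i(2-N)}\le Cj^{-2}$. Thus $y$ is continuous, and $u$ is optimal.

On the other hand, (4) gives $u\ge cj^{-3}R_j^{-2}$ on $B_{R_j}(x_0)\times(t_0-3R_j^2,t_0-2R_j^2)$. Hence $\|u\|_{L^r}^r\ge cj^{-3r}R_j^{N+2-2r}$ for all $j\ge j_0$. This is unbounded if $r>N/2+1$.

**Example 2.** *Without the lower bound in (A2), the optimal state can be discontinuous.*

Let $N\ge3$ and $x_*\in\Omega$. With the unit vectors $e_1,e_2$ and large $j_0$, define for $j\ge j_0$

$$x_j=x_*+2^{-j}e_1,\qquad l_j=2^{-(N+3)j},\qquad r_j=2^{-j}l_j,\qquad z_j=(x_j+l_je_2,\,T/2).$$

Let $\rho$ be Lebesgue measure on the union of the balls $B_j=B_{r_j}(x_j)$. The upper bound in (A2) holds with $\gamma=2$. Take

$$\lambda=\sum_j l_j^Nr_j^{-2}\,\delta_{z_j}.$$

Then $F$ consists of the points $z_j$ and their limit $z_*=(x_*,T/2)$.

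By (4), the function $u_j=l_j^Nr_j^{-2}g(z_j,\cdot)$ is at most $Cr_j^{-2}$ over $B_j$, and at most $C2^{-j}$ over the other balls. It is at least $cr_j^{-2}$ on $B_j\times(T/2-4l_j^2,\,T/2-l_j^2)$. Hence $y$ is the sum of a continuous function and of the continuous functions $y_j=G(u_j1_{B_j})$. These satisfy

$$0\le y_j(x,t)\le C\Big(1+\frac{|x-x_j|}{r_j}\Big)^{2-N},\qquad y_j(z_j')\ge c\quad\text{at }z_j'=(x_j,\,T/2-l_j^2).$$

In particular, $y_j\le C2^{-j}$ for $x\notin B_{l_j}(x_j)$, and the balls $B_{l_j}(x_j)$ are disjoint. So $y$ is bounded, and $\sum y_j$ converges uniformly on $F$. Therefore $u$ is optimal.

The series also converges locally uniformly where $x\neq x_*$, so $y$ is continuous there. Both $z_j$ and $z_j'$ tend to $z_*$, but

$$y(z_j)\to y(z_*),\qquad\liminf_{j\to\infty}y(z_j')\ge y(z_*)+c .$$

Thus the optimal state has no continuous representative, although (A1) and (A3) hold.
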